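# On an inertial hybrid algorithm with averaged anchors for solving monotone variational inclusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an inertial forward-backward algorithm for finding a point of the nonempty zero set $\Gamma$ of the sum of an inverse strongly monotone operator and a maximal monotone operator in a Hilbert space. Each step projects a running average of the values $f(x_n)$ onto the intersection of two half-spaces. Assume that the inertial parameters are bounded, the step sizes are admissible, and the averaging weights tend to zero and have infinite sum. We prove strong convergence to the fixed point of $P_\Gamma\circ f$ for every Meir-Keeler contraction $f$. More generally, the iterates converge strongly to a fixed point of $P_\Gamma\circ f$ for every condensing $f$ with $\limsup_{\|x\|\to\infty}\|f(x)\|/\|x\|<1$, provided that $I-f$ is strictly monotone on $\Gamma$, or that $I-f$ is a gradient and the fixed points are countable. Among convergent weight sequences, both conditions on the weights are necessary for convergence on all problems, even for contractions with an arbitrarily small constant. This corrects and extends the hybrid theorem of Jolaoso, Khamsi, Mewomo and Okeke, which is false as stated.

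**Key Words and Phrases**: Hybrid projection method, inertial term, Meir-Keeler contraction, condensing mapping, maximal monotone operator, strong convergence.

**2020 Mathematics Subject Classification**: 47H05, 47H08, 47H09, 47J25.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $T:H\to2^H$ is maximal monotone, and $S:H\to H$ is $\nu$-inverse strongly monotone for some $\nu>0$, that is,
$$\langle Sx-Sy,x-y\rangle\ge\nu\|Sx-Sy\|^2,\quad\forall x,y\in H.$$
We consider the inclusion
$$0\in(S+T)x\tag{1.1}$$
and assume that its solution set $\Gamma$ is nonempty. Composite convex minimization and split feasibility are familiar instances. The points of $\Gamma$ are the fixed points of the forward-backward mapping
$$U_\lambda=(I+\lambda T)^{-1}(I-\lambda S),\quad\lambda>0.$$
Inertial methods, introduced for monotone operators by Alvarez and Attouch [1], evaluate such a mapping at an extrapolated point $x_n+\theta_n(x_n-x_{n-1})$. In general they converge only weakly.

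One way to obtain strong convergence is the hybrid method of Haugazeau [11], developed in [3, 19, 23]. It projects a fixed point $u$, the *anchor*, onto the intersection of two half-spaces containing $\Gamma$, and it converges to $P_\Gamma u$. Combettes [7] replaced the distance to $u$ by more general convex objectives. Alves et al. [2] showed that, with a fixed anchor, any bounded nonnegative inertial sequence may be used.

A more general selection problem is to find
$$\bar x=P_\Gamma f(\bar x),\tag{1.2}$$
which is the variational inequality for $I-f$ over $\Gamma$. For contractions $f$ it can be solved by viscosity approximation [18, 24] or by the outer approximation method of Gibali, Reich and Zalas [10]. Kimura and Nakajo [13] solved it for Meir-Keeler contractions by projecting $f(x_n)$ onto a decreasing sequence of sets; see also [25]. Their subproblem acquires a new constraint at each iteration.

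Jolaoso, Khamsi, Mewomo and Okeke [12] proposed to solve (1.2) with only two half-spaces:
$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=(1-\alpha_n)y_n+\alpha_nU_\lambda y_n,\\ D_n=\{z\in H:\langle y_n-z_n,z-y_n-\gamma_n(z_n-y_n)\rangle\le0\},\\ Q_n=\{z\in H:\langle f(x_n)-x_n,x_n-z\rangle\ge0\},\\ x_{n+1}=P_{D_n\cap Q_n}f(x_n).\end{cases}\tag{1.3}$$
Their Theorem 3.1 asserts strong convergence to the solution of (1.2) when $f$ is a Meir-Keeler contraction, $\theta_n\in[0,1)$, $\gamma_n\in[\varepsilon_0,\frac12]$, and $\alpha_n$ stays away from $0$ and $1$. The proof uses that $\Gamma\subset Q_n$ and that the sets $D_n\cap Q_n$ decrease. Neither property holds in general, and the assertion fails on the real line (Example 4.2). Replacing $f(x_n)$ by $f(x_{n-1})$ in $Q_n$ restores the first property, but the iterates may then cycle (Example 4.3).

In this paper we show that two half-spaces do suffice if the anchor $f(x_n)$ is replaced by a running average, for instance $\frac1n\sum_{j\le n}f(x_j)$. The key fact is that, for every bounded anchor sequence with $u_{n+1}-u_n\to0$, the hybrid iterates satisfy
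$$\limsup_{n\to\infty}\big(\|x_n-P_\Gamma u\|^2-\|u_n-u\|^2\big)\le0,\quad\forall u\in H$$
(Theorem 3.1). This inequality takes the place of the nestedness of the sets.

Our main result, Theorem 3.2, deduces strong convergence when the averaging weights vanish and have infinite sum. It covers all Meir-Keeler contractions. It also covers condensing mappings satisfying a growth condition, when $I-f$ is strictly monotone on $\Gamma$ alone, or is the gradient of a possibly nonconvex function and (1.2) has countably many solutions. The inertial parameters need only be bounded. Theorem 3.3 gives rates in the contractive cases, and Theorem 3.4 shows that no constant positive weight works for all contractions.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $F(g)$ for the fixed point set of a mapping $g$. Finite sets count as countable. If $C\subset H$ is nonempty, closed and convex, then a point $z\in C$ equals $P_Cx$ if and only if
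$$\langle x-z,z-y\rangle\ge0,\quad\forall y\in C.\tag{2.1}$$
Moreover,
$$\|y-P_Cx\|^2+\|x-P_Cx\|^2\le\|x-y\|^2,\quad\forall y\in C.\tag{2.2}$$
The mapping $P_C$ is firmly nonexpansive, and $\operatorname{dist}(\cdot,C)^2$ has gradient $2(I-P_C)$. The operator $S+T$ is maximal monotone, so $\Gamma$ is closed and convex. These facts can be found in [4].

The first lemma is known; compare [8, Section 8]. We include its short proof.

**Lemma 2.1.** (i) *If $\lambda>0$, $y\in H$, $q\in\Gamma$ and $r=y-U_\lambda y$, then $\langle r,y-q\rangle\ge(1-\frac\lambda{4\nu})\|r\|^2$.*

(ii) *If $\inf_k\lambda_k>0$, $y_k\rightharpoonup q$ and $y_k-U_{\lambda_k}y_k\to0$, then $q\in\Gamma$.*

*Proof.* We have $r/\lambda-Sy\in T(y-r)$ and $-Sq\in Tq$. With $s=Sy-Sq$, monotonicity gives $\langle r-\lambda s,y-q-r\rangle\ge0$. Hence
$$\langle r,y-q\rangle-\|r\|^2\ge\lambda\nu\|s\|^2-\lambda\|s\|\|r\|\ge-\frac\lambda{4\nu}\|r\|^2.$$
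For (ii), put $r_k=y_k-U_{\lambda_k}y_k$. The vectors $r_k/\lambda_k-Sy_k+S(y_k-r_k)$ belong to $(S+T)(y_k-r_k)$ and tend to zero. The graph of $S+T$ is sequentially weak-strong closed, so $q\in\Gamma$. $\square$

The Hausdorff measure of noncompactness $\chi(B)$ of a bounded set $B\subset H$ is the infimum of all $R>0$ such that finitely many balls of radius $R$ cover $B$. It vanishes exactly on relatively compact sets. It is unchanged by adding finitely many points or by taking the closed convex hull. A nonexpansive mapping of $H$ does not increase it.

**Definition 2.2.** A mapping $f:H\to H$ is called

(i) a *Meir-Keeler contraction* [17] if to each $\varepsilon>0$ there corresponds $\delta>0$ such that $\|f(x)-f(y)\|<\varepsilon$ whenever $\|x-y\|<\varepsilon+\delta$;

(ii) *condensing* if it is continuous, is bounded on bounded sets, and satisfies $\chi(f(B))<\chi(B)$ for every bounded $B$ with $\chi(B)>0$.

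**Lemma 2.3.** [22] *A condensing mapping that sends a nonempty bounded closed convex set into itself has a fixed point in that set.*

**Lemma 2.4.** *Let $f$ be a Meir-Keeler contraction on $H$. Then $f$ is nonexpansive and condensing, $I-f$ is strictly monotone, and*
$$\limsup_{\|x\|\to\infty}\frac{\|f(x)\|}{\|x\|}<1.\tag{2.3}$$

*Proof.* Suzuki [24] proved that for each $\varepsilon>0$ there is $\rho\in(0,1)$ such that $\|f(x)-f(y)\|\le\rho\|x-y\|$ whenever $\|x-y\|\ge\varepsilon$. This gives nonexpansiveness, strict monotonicity and (2.3).

Suppose $\chi(B)=2\varepsilon>0$. Take the corresponding $\rho$, and choose $R>2\varepsilon$ with $\rho R<2\varepsilon$. Then $f$ maps each ball of radius $R$ into a ball of radius $\max\{\varepsilon,\rho R\}<2\varepsilon$. Thus $\chi(f(B))<\chi(B)$. $\square$

The last lemma is a discrete version of the classical cutoff showing that a point of the line has zero $H^{1/2}$-capacity. It is used only in Theorem 3.4.

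**Lemma 2.5.** *Let $m\ge1$ be an integer and let $\varepsilon>0$. There are an integer $N$ and a function $\omega:\mathbb Z\to[0,1]$ such that $\omega(j)=1$ for $|j|\le m$, $\omega(j)=0$ for $|j|\ge N$, and*
$$\|\omega(\cdot+k)-\omega\|_{\ell^2}\le\varepsilon\sqrt k,\quad\forall k\ge1.$$

*Proof.* For an integer $L\ge1$, let $\psi_L(j)=\min\{1,\max\{0,2-|j|/L\}\}$. The difference $\psi_L(\cdot+k)-\psi_L$ has supremum norm at most $\min\{k/L,1\}$ and $\ell^1$-norm at most $\min\{2k,6L\}$. Therefore
$$\|\psi_L(\cdot+k)-\psi_L\|_{\ell^2}\le\sqrt{6k}\,\min\{k/L,L/k\}^{1/2}.$$
Put $\omega=\frac1J\sum_{i=1}^J\psi_{4^im}$. Summing two geometric series gives $\|\omega(\cdot+k)-\omega\|_{\ell^2}\le4\sqrt{6k}/J$. It suffices to take $J\ge10/\varepsilon$ and $N=2\cdot4^Jm$. $\square$

## 3. Main results

Fix $x_0,x_1,u_1\in H$ and put $Q_1=H$. Given anchors $u_2,u_3,\dots$, which may depend on earlier iterates, compute for $n\ge1$
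$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=(1-\alpha_n)y_n+\alpha_nU_{\lambda_n}y_n,\\ D_n=\{z\in H:\langle y_n-z_n,z-y_n-\gamma_n(z_n-y_n)\rangle\le0\},\\ x_{n+1}=P_{D_n\cap Q_n}u_{n+1},\\ Q_{n+1}=\{z\in H:\langle u_{n+1}-x_{n+1},x_{n+1}-z\rangle\ge0\}.\end{cases}\tag{3.1}$$
We assume that, for some $\varepsilon_0>0$, the real parameters satisfy

(C1) $\theta:=\sup_n|\theta_n|<\infty$, $\quad\lambda_n\ge\varepsilon_0$, $\quad\alpha_n>0$, $\quad\varepsilon_0\le\alpha_n\gamma_n\le1-\dfrac{\lambda_n}{4\nu}$.

We begin with arbitrary slowly moving anchors.

**Theorem 3.1.** *Let $S:H\to H$ be $\nu$-inverse strongly monotone and $T:H\to2^H$ be maximal monotone, with $\Gamma=(S+T)^{-1}(0)\ne\emptyset$. Under (C1), algorithm (3.1) is well defined. If $\{u_n\}$ is bounded and $u_{n+1}-u_n\to0$, then $\{x_n\}$ is bounded and*
$$\limsup_{n\to\infty}\big(\|x_n-P_\Gamma u\|^2-\|u_n-u\|^2\big)\le0,\quad\forall u\in H.\tag{3.2}$$
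*Consequently $\chi(\{x_n\})\le\chi(\{u_n\})$. If, in addition, $\{u_n\}$ is relatively compact, then $x_n-P_\Gamma u_n\to0$.*

*Proof.* Put $r_n=y_n-U_{\lambda_n}y_n$ and $d_n=\|x_n-x_{n-1}\|$.

**Step I:** *Estimates valid for arbitrary anchors.* Since $y_n-z_n=\alpha_nr_n$, we have
$$D_n=\{z\in H:\langle r_n,z-y_n\rangle\le-\alpha_n\gamma_n\|r_n\|^2\}.\tag{3.3}$$
Lemma 2.1(i) and (C1) give $\Gamma\subset D_n$. If $\Gamma\subset Q_n$, then $x_{n+1}$ is defined, and (2.1) gives $\Gamma\subset Q_{n+1}$. By induction, the algorithm is well defined and $\Gamma\subset D_n\cap Q_n$ for all $n$. Since $x_{n+1}\in D_n$,
$$\varepsilon_0\|r_n\|\le\|x_{n+1}-y_n\|\le d_{n+1}+\theta d_n.\tag{3.4}$$

Fix $u\in H$, put $p=P_\Gamma u$, and define
$$G(v,x)=\|v-p\|^2-\|v-x\|^2=2\langle v-p,x-p\rangle-\|x-p\|^2,\qquad G_n=G(u_n,x_n).$$
For $n\ge2$ we have $x_n=P_{Q_n}u_n$, and both $p$ and $x_{n+1}$ lie in $Q_n$. Hence (2.2) yields
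$$\|x_n-p\|^2\le G_n\le\|u_n-p\|^2,\qquad G(u_n,x_{n+1})\le G_n-d_{n+1}^2.\tag{3.5}$$
Also, $2\langle v-u,x-p\rangle-\|x-p\|^2\le\|v-u\|^2$, so
$$G(v,x)\le\|v-u\|^2+2\langle u-p,x-p\rangle,\quad\forall v,x\in H.\tag{3.6}$$

**Step II:** *Proof of (3.2).* By (3.5), the sequence $\{x_n\}$ is bounded, and
$$G_{n+1}=G(u_n,x_{n+1})+2\langle u_{n+1}-u_n,x_{n+1}-p\rangle\le G_n-d_{n+1}^2+o(1).$$
Thus the bounded sequence $E_n=G_n-\|u_n-u\|^2+\frac12d_n^2$ satisfies
$$E_{n+1}\le E_n-\tfrac12(d_{n+1}^2+d_n^2)+o(1).\tag{3.7}$$
In the spirit of Maingé [15], we examine indices at which $E_n$ almost fails to decrease. Let $\ell=\limsup_nE_n$, and choose $n_k\to\infty$ with $E_{n_k+1}\to\ell$. Since $\limsup_kE_{n_k}\le\ell$, inequality (3.7) forces
$$d_{n_k}\to0,\qquad d_{n_k+1}\to0,\qquad E_{n_k}\to\ell.$$
Passing to a subsequence, assume $x_{n_k}\rightharpoonup q$. Then $y_{n_k}\rightharpoonup q$, and $r_{n_k}\to0$ by (3.4). Lemma 2.1(ii) gives $q\in\Gamma$. Now (3.6) and (2.1) imply
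$$\ell\le2\langle u-p,q-p\rangle\le0.$$
Since $\|x_n-p\|^2-\|u_n-u\|^2\le E_n$, we obtain (3.2).

**Step III:** *The consequences.* Suppose that balls of radius $R$ with centres $c_1,\dots,c_j$ cover $\{u_n\}$, and let $R'>R$. Apply (3.2) to each $c_i$. It follows that the balls of radius $R'$ with centres $P_\Gamma c_i$ contain all but finitely many $x_n$. Hence $\chi(\{x_n\})\le\chi(\{u_n\})$.

Finally, if $u_{n_k}\to u$, then (3.2) gives $x_{n_k}\to P_\Gamma u$, so $x_{n_k}-P_\Gamma u_{n_k}\to0$. When $\{u_n\}$ is relatively compact, every subsequence has a further subsequence of this kind. Therefore $x_n-P_\Gamma u_n\to0$. $\square$

From now on the anchors are generated by Mann's averaging rule [16]:
$$u_{n+1}=(1-\tau_n)u_n+\tau_nf(x_n),\qquad\tau_n\in[0,1].\tag{3.8}$$
The choice $\tau_n=1/n$ gives $u_{n+1}=\frac1n\sum_{j=1}^nf(x_j)$.

**Theorem 3.2.** *Let $S$, $T$ and $\Gamma$ be as in Theorem 3.1, and let $f:H\to H$ be a condensing mapping satisfying (2.3). Let $\{x_n\}$ be generated by (3.1) and (3.8). Suppose that (C1) holds and that*

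(C2) $\displaystyle\lim_{n\to\infty}\tau_n=0$ *and* $\displaystyle\sum_{n=1}^\infty\tau_n=\infty$.

*Then $\{x_n\}$ and $\{u_n\}$ are relatively compact, and $x_n-P_\Gamma u_n\to0$. Moreover, $\{x_n\}$ converges strongly to a point $\bar x=P_\Gamma f(\bar x)$ in each of the following cases:*

(a) *$\langle f(x)-f(y),x-y\rangle<\|x-y\|^2$ for all distinct $x,y\in\Gamma$;*

(b) *$I-f=\nabla\varphi$ for some $\varphi\in C^1(H)$, and $F(P_\Gamma\circ f)$ is countable.*

*In case (a) the fixed point is unique. Every Meir-Keeler contraction on $H$ satisfies the assumptions on $f$, including (a).*

*Proof.* The last assertion is Lemma 2.4. Write $\Omega=F(P_\Gamma\circ f)$. After establishing compactness, we use the differential equation method of stochastic approximation; see Benaïm [5] and, for the level-crossing argument, Davis et al. [9].

**Step I:** *Compactness.* Fix $q\in\Gamma$. By (2.3), there are $\rho\in(0,1)$ and $b>0$ with
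$$\|f(x)-q\|\le\rho\|x-q\|+b,\quad\forall x\in H.\tag{3.9}$$
By (3.5), $\|x_n-q\|\le\|u_n-q\|$ for $n\ge2$. Hence
$$\|u_{n+1}-q\|\le(1-(1-\rho)\tau_n)\|u_n-q\|+\tau_nb\le\max\Big\{\|u_n-q\|,\frac b{1-\rho}\Big\}.$$
Thus $\{u_n\}$, $\{x_n\}$ and $\{f(x_n)\}$ are bounded, and $u_{n+1}-u_n\to0$.

Every $u_n$ lies in the convex hull of $\{u_1\}\cup\{f(x_j):j\ge1\}$. By Theorem 3.1,
$$\chi(\{x_n\})\le\chi(\{u_n\})\le\chi(f(\{x_n\})).$$
Since $f$ is condensing, $\chi(\{x_n\})=0$. By continuity of $f$, the other two numbers vanish as well. Theorem 3.1 now gives $x_n-P_\Gamma u_n\to0$. In particular, $x_{n+1}-x_n\to0$.

**Step II:** *The limiting equation.* Put $t_1=0$ and $t_{n+1}=t_n+\tau_n$, so that $t_n\to\infty$. Let $\hat u:[0,\infty)\to H$ be affine on each $[t_n,t_{n+1}]$, with $\hat u(t_n)=u_n$. This is consistent when $\tau_n=0$, because then $u_{n+1}=u_n$. The curve $\hat u$ is Lipschitz and takes values in the compact set $K=\overline{\operatorname{conv}}\{u_n\}$.

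Let $h(u)=f(P_\Gamma u)-u$; up to sign, this is Robinson's normal map [20]. On $(t_n,t_{n+1})$ we have $\hat u'=f(x_n)-u_n$. The mapping $f$ is uniformly continuous on the compact set $\overline{\{x_n\}}\cup P_\Gamma K$. Step I therefore shows that $\hat u'(t)-h(\hat u(t))\to0$ as $t\to\infty$ outside the nodes $t_n$.

Apply the Arzelà-Ascoli theorem and pass to the limit in the integrated equation. We find that, whenever $s_k\to\infty$, a subsequence of $\hat u(s_k+\cdot)$ converges uniformly on bounded intervals to a $C^1$ solution $w:[0,\infty)\to K$ of
$$w'=f(P_\Gamma w)-w.\tag{3.10}$$

**Step III:** *A Lyapunov function.* We construct a continuous function $\Psi:H\to\mathbb R$ and a countable set $Z\subset\mathbb R$ with the following property.

(L) For every solution $w$ of (3.10) on $[0,\infty)$, the function $\Psi\circ w$ is nonincreasing. If it is constant, then its value lies in $Z$ and $P_\Gamma w(0)\in\Omega$.

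Given such a solution, write $x(t)=P_\Gamma w(t)$.

*Case (a).* By (3.9), the condensing mapping $P_\Gamma\circ f$ sends the closed ball with centre $q$ and radius $b/(1-\rho)$ into itself. Lemma 2.3 gives a point $p\in\Omega$. For $z\in\Gamma\setminus\{p\}$,
$$\langle z-f(z),z-p\rangle>\langle p-f(p),z-p\rangle\ge0.$$
By (2.1), such a $z$ is not in $\Omega$. Thus $\Omega=\{p\}$.

Put $\Psi(u)=\|u-p\|^2-\operatorname{dist}(u,\Gamma)^2$. Then $\nabla\Psi(u)=2(P_\Gamma u-p)$, and
$$(\Psi\circ w)'=-2\langle x-f(x),x-p\rangle-2\langle w-x,x-p\rangle\le0,$$
with strict inequality when $x(t)\ne p$. If $\Psi\circ w$ is constant, then $x\equiv p$ and $\Psi\circ w\equiv0$. So (L) holds with $Z=\{0\}$.

*Case (b).* Put $\Psi=\varphi\circ P_\Gamma$ and $Z=\varphi(\Omega)$. The curve $x$ is locally Lipschitz, and so is $\varphi\circ x$. By (2.1), the function $s\mapsto\langle w(t)-x(t),x(s)\rangle$ attains its maximum at $s=t$. Hence $\langle w-x,x'\rangle=0$ almost everywhere. Since $w'=-\nabla\varphi(x)-(w-x)$ and $P_\Gamma$ is firmly nonexpansive,
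$$(\Psi\circ w)'=\langle\nabla\varphi(x),x'\rangle=-\langle w',x'\rangle\le-\|x'\|^2\quad\text{almost everywhere}.$$
If $\Psi\circ w$ is constant, then $x\equiv x(0)$, and (3.10) gives $w(t)\to f(x(0))$. Thus $x(0)=P_\Gamma f(x(0))$, which proves (L).

**Step IV:** *Convergence.* We claim that $\Psi(\hat u(t))$ has a limit. Otherwise, choose $c\notin Z$ and $c'$ with
$$\liminf_{t\to\infty}\Psi(\hat u(t))<c<c'<\limsup_{t\to\infty}\Psi(\hat u(t)).$$
There are intervals $[s_k,s_k']$, with $s_k\to\infty$, on which $\Psi\circ\hat u\ge c$ and at whose endpoints $\Psi\circ\hat u$ equals $c$ and $c'$, respectively. Pass to a subsequence along which $\hat u(s_k+\cdot)$ tends to a solution $w$ as in Step II.

By (L), $\Psi\circ w\le c$. This forces $s_k'-s_k\to\infty$, since otherwise $\Psi\circ w$ would take the value $c'$. But then $\Psi\circ w\ge c$ on $[0,\infty)$. Hence $\Psi\circ w\equiv c$, contrary to $c\notin Z$. The claim follows.

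Now let $x_{n_k}\to\bar x$, and apply Step II with $s_k=t_{n_k}$. The resulting solution satisfies $P_\Gamma w(0)=\bar x$, and $\Psi\circ w$ is constant by the claim. So $\bar x\in\Omega$.

Since $\{x_n\}$ is relatively compact and $x_{n+1}-x_n\to0$, its set of cluster points is nonempty and connected. This set lies in the countable set $\Omega$, so it is a single point. $\square$

The next result gives rates. The residual in part (i) obeys the same $n^{-1/2}$ bound as in the fixed-anchor method of [2].

**Theorem 3.3.** *In Theorem 3.2, let $f$ be a Meir-Keeler contraction and let $\tau_n=a/(n+a-1)$ with $a\ge1$.*

(i) *We have $\min_{k\le n}\|y_k-U_{\lambda_k}y_k\|=o(n^{-1/2})$.*

(ii) *Suppose that $f$ is a contraction with constant $\rho<1$ and that $\lambda_n\equiv\lambda$. Suppose also that, for some $\beta\in(0,1]$, an error bound $\operatorname{dist}(y,\Gamma)\le\kappa_B\|y-U_\lambda y\|^\beta$ holds on each bounded set $B$. Put $\sigma=\beta/(2-\beta)$. If $a(1-\rho^2)>\sigma$, then $\|x_n-\bar x\|^2=O(n^{-\sigma})$.*

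*Proof.* Use the notation of the proof of Theorem 3.1 with $u=f(\bar x)$ and $p=\bar x$. Put $c=0$ in (i) and $c=1-\rho^2$ in (ii). Since $G$ is affine in its first variable,
$$G_{n+1}=(1-\tau_n)G(u_n,x_{n+1})+\tau_nG(f(x_n),x_{n+1}).$$
We have $\|f(x_n)-u\|^2\le(1-c)G_n$ and, by (2.1), $\langle u-p,x-p\rangle\le\|u-p\|\operatorname{dist}(x,\Gamma)$. For $n\ge2$ so large that $\tau_n\le\frac12$, inequalities (3.5) and (3.6) therefore give
$$G_{n+1}\le(1-c\tau_n)G_n-\tfrac12d_{n+1}^2+2\tau_n\|u-p\|\operatorname{dist}(x_{n+1},\Gamma).\tag{3.11}$$

(i) By Theorem 3.2, $x_n\to p$, and hence $G_n\to0$. Also $\sum_{k=n}^{2n}\tau_k\le2a$. Summing (3.11) gives $\sum_{k=n}^{2n}d_{k+1}^2\to0$. By (3.4), $\sum_{k=n+1}^{2n}\|r_k\|^2\to0$, which proves (i).

(ii) Put $e_n=(d_n^2+d_{n+1}^2)^{1/2}$ and $\Phi_n=G_n+\frac14d_n^2$. The error bound and (3.4) give $\operatorname{dist}(x_{n+1},\Gamma)=O(e_n^\beta)$. By (3.11) and Young's inequality, there are constants $M_1,M_2$ such that, for large $n$,
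$$\Phi_{n+1}\le(1-c\tau_n)\Phi_n-\tfrac18e_n^2+M_1\tau_ne_n^\beta\le(1-c\tau_n)\Phi_n+M_2\tau_n^{1+\sigma}.$$
We conclude as in Chung's lemma [6]. Let $t=n+a-1$ and $M\ge M_2a^{1+\sigma}/(ca-\sigma)$. If $\Phi_n\le Mt^{-\sigma}$, then
$$\Phi_{n+1}\le M(t^{-\sigma}-\sigma t^{-\sigma-1})\le M(t+1)^{-\sigma}.$$
Choose $M$ large enough to start the induction. Since $\|x_n-\bar x\|^2\le\Phi_n$, assertion (ii) follows. $\square$

We now show that neither a constant weight nor a periodic update of the anchor is enough, however small the contraction constant is. We prescribe a trajectory and then extend the operators from it, a device familiar from operator interpolation [21].

**Theorem 3.4.** *Let $\{\tau_n\}\subset[0,1]$. Suppose that there are $\tau>0$ and $m\ge1$ such that any $m$ consecutive indices include one with $\tau_n\ge\tau$. Let $\rho\in(0,1)$, and take*
$$H=\ell^2(\mathbb Z)\times\mathbb R,\quad S=0,\quad\theta_n=0,\quad\lambda_n=1,\quad\alpha_n=\gamma_n=\tfrac12.$$
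*Then there are a maximal monotone $T$ with $\Gamma\ne\emptyset$, a $\rho$-Lipschitz mapping $f:H\to H$, and initial points for which (3.1) and (3.8) give*
$$\|x_{n+1}-x_n\|=\sqrt2\quad(n\ge2),\qquad\inf_{n\ge1}\operatorname{dist}(x_n,\Gamma)>0.$$

*Proof.* Choose $\varepsilon>0$ with $\varepsilon\big(1+2\sqrt m(1+1/\tau)\big)\le\rho$. Take $\omega$ and $N$ from Lemma 2.5, and fix an integer $M\ge\max\{N+m,4N/\varepsilon^2\}$.

**Step I:** *Sequences in $\ell^2(\mathbb Z)$.* Let $\{e_j\}$ be the standard basis. Put
$$a_1=0,\qquad a_n=\sum_{n-M<j\le n}e_j\quad(n\ge2),\qquad w_n=-\sum_{j\in\mathbb Z}\omega(j-n)e_j.$$
Lemma 2.5 and the bound $\|w_n-w_l\|^2\le4N$ give
$$\|w_n-w_l\|\le\varepsilon\sqrt{\min\{|n-l|,M\}}\le\varepsilon\|a_n-a_l\|,\quad n,l\ge1.\tag{3.12}$$
Set $k(1)=k(2)=2$. For $n\ge2$, let $k(n+1)=n+1$ if $\tau_n\ge\tau$, and let $k(n+1)=k(n)$ otherwise. Then $0\le n-k(n)\le m-1$ for $n\ge2$. Put $b_n=w_{k(n)}$ and, for $n\ge2$,
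$$\xi_n=b_n-a_n,\qquad\Delta_n=a_{n+1}-a_n=e_{n+1}-e_{n+1-M}.$$
For $n\ge2$, the coordinates of $b_n$ with indices $n$ and $n+1$ equal $-1$, and those with indices at most $n+1-M$ vanish. Since $\langle a_n,\Delta_n\rangle=-1$ and $\langle a_{n+1},\Delta_n\rangle=1$, we obtain
$$\langle\xi_n,\Delta_n\rangle=0,\qquad\langle\xi_{n+1},\Delta_n\rangle=-2.\tag{3.13}$$

We next show that, for $n\ge2$ and $l\ge1$,
$$\langle\xi_{n+1}-\xi_n,a_n-a_l\rangle\ge\begin{cases}1,&l=1\text{ or }l>n,\\0,&\text{otherwise}.\end{cases}\tag{3.14}$$
The number $-\langle\Delta_n,a_n-a_l\rangle=1+\langle\Delta_n,a_l\rangle$ satisfies these bounds. It therefore suffices to prove $\langle b_{n+1}-b_n,a_n-a_l\rangle\ge0$.

The vector $b_{n+1}-b_n$ is either zero or the sum of $w_{i+1}-w_i$ over $k(n)\le i\le n$. For such $i$ and for $l\ge2$, telescoping gives
$$\langle w_{i+1}-w_i,a_l\rangle=\omega(l-i)-\omega(l-M-i)\le1,$$
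with equality at $l=n$. For $l=1$ the inner product is zero. This proves (3.14).

For $\delta\in(0,1)$, put $c_1=\delta\xi_2$ and $c_n=\xi_{n+1}-(1-\delta)\xi_n$ for $n\ge2$. At $\delta=0$, (3.14) would give $\langle c_n-c_l,a_n-a_l\rangle\ge1$ for all $n\ne l$. Since $\{\xi_n\}$ and $\{a_n\}$ are bounded, we can fix $\delta>0$ so small that
$$\langle c_n-c_l,a_n-a_l\rangle\ge\tfrac12,\quad n\ne l.\tag{3.15}$$

**Step II:** *The operator $T$.* For a number $W\ge1$, define
$$x_0=x_1=\Big(0,\frac{2+\langle c_1,a_2\rangle}W\Big),\qquad x_n=(a_n,0)\quad(n\ge2),$$
$$u_n=\Big(b_n,\frac W\delta\Big),\qquad g_n=(c_n,W),\qquad r_n=\frac{8g_n}{\|g_n\|^2}\quad(n\ge1).$$
By (3.13) and the choice of $x_1$, we have $\langle g_n,x_{n+1}-x_n\rangle=-2$ for all $n\ge1$. Hence
$$\langle r_n,x_{n+1}-x_n\rangle=-\tfrac14\|r_n\|^2.\tag{3.16}$$
As $W\to\infty$, the points $x_n$ remain uniformly bounded, and $r_n=8W^{-2}g_n+O(W^{-3})$ uniformly in $n$. By (3.15), uniformly in $n\ne l$,
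$$\langle r_n-r_l,x_n-x_l\rangle\ge4W^{-2}-O(W^{-3}),\qquad\|r_n-r_l\|^2=O(W^{-4}).$$
Fix $W$ so large that $\langle r_n-r_l,x_n-x_l\rangle\ge\|r_n-r_l\|^2$ for all $n,l$.

The vectors $r_n$ are bounded, and their last coordinates have a positive lower bound. So for $t$ large, the point $q=(0,-t)$ satisfies $\langle r_n,x_n-q\rangle\ge\|r_n\|^2$ for all $n$. The set
$$\{(x_n-r_n,r_n):n\ge1\}\cup\{(q,0)\}$$
is therefore monotone. Let $T$ be a maximal monotone extension of it. Then $q\in\Gamma$ and $x_n-U_1x_n=r_n$. The mapping $I-U_1$ is nonexpansive and vanishes on $\Gamma$, so
$$\inf_n\operatorname{dist}(x_n,\Gamma)\ge\inf_n\|r_n\|>0.$$

**Step III:** *The contraction $f$.* For $n\ge1$, define $f(x_n)=u_n+(u_{n+1}-u_n)/\tau_n$ if $\tau_n\ge\tau$, and $f(x_n)=u_n$ otherwise. Then (3.8) holds. By (3.12),
$$\|f(x_n)-(w_n,W/\delta)\|\le\varepsilon\sqrt m\,(1+1/\tau).$$
For $n\ne l$ we have $\|x_n-x_l\|\ge\|a_n-a_l\|\ge1$. Together with (3.12) and the choice of $\varepsilon$, this gives $\|f(x_n)-f(x_l)\|\le\rho\|x_n-x_l\|$. By Kirszbraun's theorem [14] (see [4] for Hilbert spaces), $f$ extends to a $\rho$-Lipschitz mapping of $H$ into itself.

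**Step IV:** *The algorithm generates $\{x_n\}$.* Put $v_n=u_n-x_n=(\xi_n,W/\delta)$ for $n\ge2$. By (3.3), (3.16) and (3.13), the half-spaces determined by these points are
$$D_n=\{z:\langle g_n,z-x_{n+1}\rangle\le0\}\quad(n\ge1),\qquad Q_n=\{z:\langle v_n,z-x_{n+1}\rangle\le0\}\quad(n\ge2).$$
Moreover, $v_2=g_1/\delta$, and $v_{n+1}=g_n+(1-\delta)v_n$ for $n\ge2$. By (2.1), $x_{n+1}=P_{D_n\cap Q_n}u_{n+1}$ for every $n\ge1$. Finally, $\|x_{n+1}-x_n\|=\|\Delta_n\|=\sqrt2$ for $n\ge2$. $\square$

Theorems 3.2 and 3.4 determine exactly which convergent weight sequences, and in particular which monotone ones, are admissible.

**Corollary 3.5.** *Let $\{\tau_n\}\subset[0,1]$ be convergent and let $\rho\in(0,1)$. The following are equivalent.*

(i) *Condition (C2) holds.*

(ii) *For all $H,S,T$ as in Theorem 3.1, all parameters satisfying (C1), all initial points and every Meir-Keeler contraction $f$, the sequence generated by (3.1) and (3.8) converges strongly to the fixed point of $P_\Gamma\circ f$.*

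(iii) *Statement (ii) holds for all $\rho$-Lipschitz mappings $f$.*

*Proof.* Theorem 3.2 gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear. Assume (iii). By Theorem 3.4, the limit of $\{\tau_n\}$ is zero. Next take $H=\mathbb R$, $S=T=0$, $f(x)=\rho x$ and $x_0=x_1=u_1=1$. Then $D_n=Q_n=\mathbb R$ and
$$x_{n+1}=u_{n+1}=\prod_{k=1}^n(1-(1-\rho)\tau_k).$$
This product tends to the fixed point $0$ only if $\sum_n\tau_n=\infty$. $\square$

**Remark 3.6.** (i) Condition (C1) contains the parameter range of [12, Theorem 3.1] when $\lambda\le2\nu$. That bound is implicit in [12], whose proof uses the nonexpansiveness of $U_\lambda$. The bound $1-\lambda_n/(4\nu)$ appears for a fixed anchor in [8, Section 8.3].

(ii) We take $S$ and $f$ to be defined on $H$, because the iterates need not stay in a prescribed subset. If $f$ is a Meir-Keeler contraction given only on a closed convex set $C\supset\Gamma$, apply Theorem 3.2 to $f\circ P_C$. The solution of (1.2) is unchanged.

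(iii) The inertial viscosity result [12, Theorem 3.2] aims at the same limit under the condition $\theta_n\|x_n-x_{n-1}\|=o(\delta_n)$, where $\delta_n$ is the viscosity weight. No condition linking $\theta_n$ to the iterates is needed here.

(iv) The sum of a Meir-Keeler contraction and a continuous mapping with relatively compact range is condensing and satisfies (2.3). In finite dimensions, every continuous mapping is condensing. Thus $f$ in Theorem 3.2 need not be Lipschitz, and $I-f$ need not be monotone on $H$.

## 4. Application and examples

### 4.1. Application to the split feasibility problem

Let $H_1,H_2$ be real Hilbert spaces, let $C_1\subset H_1$ and $C_2\subset H_2$ be closed and convex, and let $A:H_1\to H_2$ be a nonzero bounded linear operator. Suppose that $\Gamma=C_1\cap A^{-1}(C_2)$ is nonempty.

The operator $S=A^*(I-P_{C_2})A$ is the gradient of $\frac12\operatorname{dist}(A\,\cdot,C_2)^2$ and is $\|A\|^{-2}$-inverse strongly monotone. If $T$ is the normal cone operator of $C_1$, then $(S+T)^{-1}(0)=\Gamma$. Theorem 3.2 gives the following result.

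**Theorem 4.1.** *Let $f$ be a Meir-Keeler contraction on $H_1$. Generate $\{x_n\}$ by (3.1) with*
$$U_{\lambda_n}=P_{C_1}\big(I-\lambda_nA^*(I-P_{C_2})A\big),\qquad u_{n+1}=\frac1n\sum_{j=1}^nf(x_j).$$
*If (C1) holds with $\nu=\|A\|^{-2}$, then $\{x_n\}$ converges strongly to the unique point $\bar x=P_\Gamma f(\bar x)$.*

### 4.2. Examples

The first example shows that algorithm (1.3) has to be changed.

**Example 4.2.** Let $H=\mathbb R$, $S=T=0$, $f(x)=x/2$ and $x_0=x_1=1$. Then $\Gamma=\mathbb R$, and the solution of (1.2) is $0$. In (1.3) we have $D_n=\mathbb R$, and $Q_n=[x_n,\infty)$ whenever $x_n>0$. Hence $x_n=1$ for all $n$.

If the first step is instead taken with $D_1=Q_1=\mathbb R$, as the initialization in [12] suggests, then $x_n=\frac12$ for all $n\ge2$. Under either reading, the conclusion of [12, Theorem 3.1] fails.

The obvious correction of (1.3) uses $f(x_{n-1})$ in the definition of $Q_n$. This is (3.1) and (3.8) with $\tau_n\equiv1$. It already fails for affine data in dimension three.

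**Example 4.3.** Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and let
$$S=0,\qquad T(\zeta,s)=(-i\zeta,s),\qquad f(\zeta,s)=\Big(\frac{1+i}2\zeta,\,6\Big).$$
Then $T$ is maximal monotone, $\Gamma=\{0\}$, and $f$ is a contraction with constant $1/\sqrt2$. Take $\theta_n=0$, $\lambda_n=\tau_n=1$, $\alpha_n=\frac23$ and $\gamma_n=\frac13$.

For $x_n=(i^n,4)$, direct computation gives
$$r_n=x_n-U_1x_n=\Big(\frac{1-i}2\,i^n,\,2\Big)=f(x_n)-x_{n+1},$$
$$\langle r_n,x_{n+1}-x_n\rangle=-1=-\tfrac29\|r_n\|^2,\qquad\langle r_{n-1},x_{n+1}-x_n\rangle=0.$$
By (3.3), $x_{n+1}=P_{D_n}f(x_n)$. The last identity shows that $x_{n+1}\in Q_n$. So the algorithm started at $x_1=(i,4)$ follows this cycle of period four. With the same data and $\tau_n=1/n$, Theorem 3.2 gives $x_n\to0$.

## 5. Conclusion

Averaging the anchor yields an inertial hybrid algorithm for (1.2) that uses two half-spaces and one forward-backward evaluation per step. Under (C1), the main findings are as follows.

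(i) If the weights vanish and have infinite sum, the conclusion claimed in [12, Theorem 3.1] holds for the modified algorithm, without the growing list of constraints used in [13, 25].

(ii) With the same weights, the Meir-Keeler contraction may be replaced by a condensing mapping satisfying (2.3), provided that $I-f$ is strictly monotone on $\Gamma$, or is a gradient and (1.2) has countably many solutions.

(iii) Among convergent weight sequences, the two conditions on the weights are necessary and sufficient for convergence on all problems with Meir-Keeler contractions. For weight sequences without a limit, Theorem 3.4 gives an obstruction, but we do not obtain a full characterization.
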